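# How Fast Can All Tasks Emerge Together? A Sharp Law for Multitask Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

When all task families draw their inputs from one distribution, the optimal linear multitask representation has diminishing returns. A single task may emerge suddenly as the model grows, but the task average cannot. We ask how suddenly the average can emerge when *each family has its own input covariance*. We show that the largest possible emergence rate is given by a water-filling problem with a single budget constraint. For $K$ families and model sizes $r<R$, the worst-case fraction of the larger model's explained variance that the smaller model attains is

$$\frac{2r}{2r+K(R-r)}.$$

This formula is exact under a divisibility condition and holds up to an explicit rounding error otherwise. The guarantee comes from real Schubert calculus, and the matching instance is a polynomial regression problem analyzed through its Wronskian. For power-law task mixtures, the law changes form at exponent $2$. We also find the exact law when the input covariances agree up to a factor $\kappa$, and show that the narrowest window of *collective emergence* has width of order $R/\min(K,\kappa)$.

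## 1 INTRODUCTION

The aggregate loss of a language model usually falls smoothly with scale, even though individual abilities may appear abruptly (Ganguli et al., 2022; Wei et al., 2022). Ildiz et al. (2024) reproduce this contrast in a linear model, where $K$ task families share an $R$-dimensional representation. With infinitely many samples per task, they show that the families can follow any nonnegative emergence rates subject to one constraint: the task-averaged rate must be non-increasing in $R$. In particular, a model that is 10% smaller keeps at least 90% of the explained variance.

In their model the families have different task covariances but a common input covariance. This reduces the choice of representation to one eigenvalue problem, which is the source of the constraint. Tasks such as arithmetic and translation also differ in their inputs, which leads to our question:

> **Q:** If each task family has its own input distribution, how large can the task-averaged emergence rate be? How narrow is the range of model sizes over which nearly all tasks can go from unsolved to solved?

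The optimal representation is no longer an eigenspace, but the question still has a closed-form answer. Table 1 shows that a model that is 10% smaller can lose 85% of the explained variance.

| | common inputs | $K=2$ | $K=3$ | $K=10$ | $K=100$ |
|---|---|---|---|---|---|
| $r=0.5R$ | 0.500 | 0.500 | 0.400 | 0.167 | 0.020 |
| $r=0.9R$ | 0.900 | 0.900 | 0.857 | 0.643 | 0.153 |

Table 1: Worst-case ratio of the variance explained by the optimal representations of sizes $r$ and $R=6000$ (Corollary 3.6).

Our contributions are as follows.

(i) **A sharp law of collective emergence.** We determine the largest mean emergence rate between sizes $r$ and $R$, for every division of the explained variance among the families. The result is exact under a divisibility condition and holds within a factor $1+7/(R-r)$ in general. It needs neither asymptotics nor joint diagonalizability.

(ii) **The role of task diversity.** Two families satisfy the same bound as common inputs, and three can exceed it. With $K$ families, the worst-case ratio of retained to lost variance is smaller by a factor $K/2$. For power-law mixtures we identify a critical exponent.

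(iii) **Bounded input shift.** We find the exact worst case for input covariances within a factor $\kappa$ of a common matrix. We also show that abrupt collective emergence occurs with $K$ and $\kappa$ both independent of the model size.

### 1.1 Related Works

**Multitask Representation Learning:** The closest work is Ildiz et al. (2024), whose population setting and emergence rates we adopt. Huang et al. (2026) explain the order in which tasks are learned by a similar top-eigenspace rule, again with common inputs. Wu et al. (2020) allow task-specific covariates, study their effect on transfer, and solve the equal-covariance case spectrally. Fries et al. (2026) study worst-case PCA across domains, where all domains use the same orthogonal projection. Here each family projects in its own geometry, which makes our objective a form of weighted low-rank approximation (Srebro & Jaakkola, 2003). We are not aware of an earlier sharp comparison of its optimal values at two different ranks.

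**Emergence:** Michaud et al. (2023) obtain smooth scaling by averaging many abruptly learned skills with power-law frequencies. Schaeffer et al. (2023) attribute apparent jumps to the choice of metric. The jumps studied here occur in the average squared loss itself, at its global optimum.

**Schubert calculus and subspace designs:** Bounding traces by intersecting Schubert varieties is the method of Hersch & Zwahlen (1962), which is central to Horn's problem (Fulton, 2000). To obtain real intersection points, we use a theorem of Fehér & Matszangosz (2022). Counting the zeros of a Wronskian is classical (Eisenbud & Harris, 1983) and underlies the subspace designs of Guruswami & Kopparty (2016). Brakensiek et al. (2025) sharpen those designs and prove them optimal over algebraically closed fields. Our problem involves weighted complete flags over the reals. The new ingredient is a random Schubert problem with uniform marginals that matches the Wronskian count.

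## 2 PROBLEM SETUP

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Throughout, $1\le r<R$ are two model sizes and $m=R-r$.

An *instance* consists of $K\ge2$ task families in $\mathbb R^d$, $d\ge R$, with prior probabilities $\pi_k>0$. In family $k$, the label is $y=x^\top\beta+\varepsilon$, where $x,\beta,\varepsilon$ are independent and centered, and

$$\mathrm{Cov}(x)=C_k\succ0,\qquad \mathrm{Cov}(\beta)=\Sigma_k\succeq0,\qquad \mathrm{Var}(\varepsilon)=\sigma_k^2 .$$

The setting of Ildiz et al. (2024) is the case $C_1=\dots=C_K$. Let $\langle u,v\rangle_k=u^\top C_kv$.

Given a representation $W$ with independent columns and range $S$, each task fits its own head from infinitely many samples. The risk of family $k$ is

$$\mathcal R_k(W)=\sigma_k^2+\mathbb E\min_h\|\beta-Wh\|_k^2=\sigma_k^2+\mathrm{trace}(C_k\Sigma_k)-g_k(S),$$

where the *explained variance* is

$$g_k(S)=\mathrm{trace}\big[(W^\top C_kW)^{-1}W^\top C_k\Sigma_kC_kW\big].\tag{1}$$

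Equivalently, $g_k(S)=\sum_i\mathbb E\langle u_i,\beta\rangle_k^2$ for any $\langle\cdot,\cdot\rangle_k$-orthonormal basis $(u_i)$ of $S$. Hence $g_k$ is monotone under inclusion. An optimal representation of size $R$ attains

$$G(R)=\max_{\dim S=R}\ \sum_{k=1}^K\pi_kg_k(S).$$

The emergence rate $\alpha_k(j)$ is the decrease in the risk of family $k$ between optimal representations of sizes $j$ and $j+1$. We study its mean over the families and over a window of sizes:

$$\bar\alpha(r,R)=\frac1m\sum_{j=r}^{R-1}\sum_{k=1}^K\pi_k\alpha_k(j)=\frac{G(R)-G(r)}{m}.$$

Fix an optimal subspace $V$ of dimension $R$. The *shares* of the families are $\gamma_k=\pi_kg_k(V)$, and they sum to $G(R)$. With common inputs, $G$ is concave and $G(0)=0$, so

$$\bar\alpha(r,R)\le G(R)/R.\tag{2}$$

## 3 COLLECTIVE EMERGENCE

In this section, we find the bound that replaces (2) for arbitrary input covariances.

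**Definition 3.1** *Let $\mathcal B=\{b\in[0,r]^K:\sum_kb_k\le2r\}$, and define*

$$\Psi(\gamma)=\min_{b\in\mathcal B}\ \sum_{k=1}^K\frac{\gamma_k}{m+b_k}.\tag{3}$$

**Theorem 3.2**

*(a) Every instance with shares $\gamma$ satisfies*

$$\bar\alpha(r,R)\le\Big(1+\frac7m\Big)\Psi(\gamma).$$

*If $r$, $R$ and the coordinates of some minimizer in (3) are multiples of $4$, then $\bar\alpha(r,R)\le\Psi(\gamma)$.*

*(b) For every prior $\pi$, every $\gamma\in(0,\infty)^K$ and every $\eta>0$, there is a noiseless instance with $d=R$, shares $\gamma$, and $\bar\alpha(r,R)\ge\Psi(\gamma)-\eta$.*

All proofs for this section are in Appendix A. Without the budget $\sum_kb_k\le2r$, the minimizer in (3) would be $b_k=r$, which gives (2). So this one constraint captures the worst-case effect of unequal inputs. It raises the bound as soon as three shares are positive.

### 3.1 Compressing a Representation

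Part (a) follows from a guarantee that holds for every family.

**Proposition 3.3** *Let $b\in\mathcal B$, and suppose that $r$, $R$ and all $b_k$ are multiples of $4$. Every $R$-dimensional subspace $V$ contains a random $r$-dimensional subspace $S$ such that*

$$\mathbb E\,g_k(S)\ge\frac{b_k}{m+b_k}\,g_k(V)\qquad\text{for all }k\in[K].$$

If $\sum_kb_k\le r$, this is elementary, because one can reserve for family $k$ its $b_k$ best directions. The proposition says that each dimension can be spent twice, however the $K$ geometries are arranged.

### 3.2 Representations That Resist Compression

For part (b), the task vectors are polynomials, and each family observes them only near its own point.

**Definition 3.4** *Identify $\mathbb R^R$ with the real polynomials of degree less than $R$. Fix distinct reals $z_1,\dots,z_K$ and parameters $\epsilon,\theta>0$. Choose $C_k$ so that*

$$\phi_{k,j}(z)=\Big(\frac{z-z_k}{\epsilon}\Big)^j,\qquad j=0,\dots,R-1,$$

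*is orthonormal for $\langle\cdot,\cdot\rangle_k$. Let $w_{k,j}=\theta(j-\tau_k)_+$, where $\tau_k\in\mathbb R$ is determined by $\sum_jw_{k,j}=\gamma_k$. Family $k$ has Gaussian inputs, no noise, and tasks*

$$\beta=\sum_{j=0}^{R-1}\xi_j\sqrt{w_{k,j}/\pi_k}\;\phi_{k,j},\qquad \xi_j\overset{\text{iid}}\sim\mathcal N(0,1).$$

**Lemma 3.5** *This instance has shares $\gamma$, and*

$$\liminf_{\epsilon\to0}\bar\alpha(r,R)\ge\min_{b\in[0,r]^K}\Big[\sum_k\frac{\gamma_k}{m+b_k}+\frac\theta2\Big(\sum_kb_k-2r\Big)\Big].\tag{4}$$

To serve family $k$, a subspace must contain polynomials that nearly vanish to high order at $z_k$. This uses up zeros of its Wronskian, of which there are at most $rm$. The slope $\theta$ of the task spectra acts as the Lagrange multiplier of the budget.

The jump also occurs at finite sample sizes. No method of fitting the head improves on the population risk at size $r$, while $R$ samples give zero risk at size $R$.

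### 3.3 Dependence on the Task Mixture

**Corollary 3.6** *Let $\Gamma_K(r,R)$ be the infimum of $G(r)/G(R)$ over instances with $K$ families and $G(R)>0$. Then*

$$\frac{2r-7K}{2r+Km}\le\Gamma_K(r,R)\le\frac{2r}{2r+Km}.$$

*The upper bound is an equality in each of the following cases:*

1. *$r$, $R$ and $2r/K$ are multiples of $4$;*
2. *$K=2$;*
3. *$m=1$ and $K$ divides $r$.*

The third case concerns the one-step rates of Ildiz et al. (2024). It gives the sharp inequality

$$\sum_k\pi_k\alpha_k(r)\le\frac K2\cdot\frac{G(r)}r .$$

When the shares decay, the worst case can be bounded independently of $K$.

**Corollary 3.7** *Let $\gamma_k=k^{-a}$ with $a>1$. Suppose $\delta=m/r\le1/2$ and $K\ge1/\delta$. Up to constants depending only on $a$, the supremum of $G(R)-G(r)$ over instances with these shares is*

$$\delta\quad\text{if }a>2,\qquad\delta\log^2(1/\delta)\quad\text{if }a=2,\qquad\delta^{a-1}\quad\text{if }1<a<2.$$

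With common inputs this quantity is $O(\delta)$ for every $a>1$. Unequal inputs therefore change its order exactly when $a\le2$.

## 4 BOUNDED INPUT SHIFT

The input covariances in Definition 3.4 move far apart as $\epsilon\to0$. We now determine how much disagreement collective emergence requires. The proofs are in Appendix B.

**Definition 4.1** *An instance has shift at most $\kappa\ge1$ if there are a matrix $C\succ0$ and scalars $c_k>0$ such that $C\preceq c_kC_k\preceq\kappa C$ for all $k$.*

**Theorem 4.2** *Let $X\sim\mathrm{Beta}(r/2,m/2)$. Every instance with shift at most $\kappa$ satisfies $G(r)\ge\rho_\kappa G(R)$, where*

$$\rho_\kappa=\mathbb E\Big[\frac{X}{X+\kappa(1-X)}\Big]\ge\frac r{r+\kappa m}.$$

*No larger constant is valid for all $K$.*

Thus $\kappa$ plays the role that $K/2$ plays in Corollary 3.6. The next theorem shows that, up to constants, the number of families and the shift are the only limits on the width of the transition.

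**Theorem 4.3** *Let $L=\min(K,\kappa)$.*

*(a) Every instance with $K$ families and shift at most $\kappa$ satisfies*

$$G(r)\ge\Big(1-\frac{4Lm}R\Big)G(R).$$

*(b) There is an absolute constant $c$ with the following property. If $m\ge2$ and $K\le R$, some noiseless instance with $d=R$, $K$ equally likely families and shift at most $\kappa$ has $g_k(\mathbb R^R)=1$ for all $k$, and*

$$G(r)\le\frac{cR}{Lm}.$$

Removing far fewer than $R/L$ dimensions is always nearly harmless. Removing a large multiple of $R/L$ can turn a model that solves every family exactly into one that explains almost nothing for most of them.

## 5 DISCUSSION

Diminishing returns in multitask representation learning depend on the tasks sharing an input distribution. Without that assumption, nearly all tasks can emerge together, even with linear features, squared loss, unlimited data and exact optimization. The speed of this emergence is limited by the water-filling value (3) and by the input shift.

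These are worst-case results, and the extremal instances depend on the pair $(r,R)$. We determine the joint dependence on $K$ and $\kappa$ only up to constants. The proof of Proposition 3.3 is topological and gives no efficient algorithm. It also remains open how the law changes for few-shot interpolating heads.

## A Proof of Statements in Section 3

### A.1 Preliminaries

Fix $V$ of dimension $R$. For $S\subseteq V$, the value $g_k(S)$ is unchanged if $\beta$ is replaced by its $\langle\cdot,\cdot\rangle_k$-orthogonal projection onto $V$. We may therefore assume $\beta\in V$.

Let $\nu_{k,1}\ge\dots\ge\nu_{k,R}\ge0$ be the eigenvalues of the quadratic form $q_k(u)=\mathbb E\langle u,\beta\rangle_k^2$ on $(V,\langle\cdot,\cdot\rangle_k)$. They sum to $g_k(V)$. Let $F^k_j$ be the span of the first $j$ vectors of a corresponding orthonormal eigenbasis.

**Lemma A.1 (Hersch & Zwahlen, 1962)** *If $\dim S=r$ and $\dim(S\cap F^k_{j_i})\ge i$ for all $i\in[r]$, then $g_k(S)\ge\sum_i\nu_{k,j_i}$.*

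*Proof.* The dimension conditions let us successively choose orthonormal vectors $u_i\in S\cap F^k_{j_i}$. Each satisfies $q_k(u_i)\ge\nu_{k,j_i}$. ∎

Let $s_\lambda$ be the Schur function of a partition $\lambda$. We say that $s_\nu$ *occurs* in a product if its coefficient there is positive. If $\lambda$ has at most $u$ parts, each at most $v$, its *positions* are

$$p_i(\lambda)=v+i-\lambda_i,\qquad i\in[u].$$

They form an increasing sequence in $[u+v]$. We write $(v^u)$ for the partition with $u$ parts equal to $v$, and $\lambda\cup\mu$ for the partition whose parts are those of $\lambda$ together with those of $\mu$. We use three published facts.

**(F1) Duality** (see Fulton, 2000). If $\lambda_i+\mu_{u+1-i}=v$ for all $i\in[u]$, then $s_{(v^u)}$ occurs in $s_\lambda s_\mu$.

**(F2) Semigroup property** (see Zelevinsky, 1999). If $s_\nu$ occurs in $\prod_ks_{\lambda^k}$ and $s_{\nu'}$ occurs in $\prod_ks_{\mu^k}$, then $s_{\nu\cup\nu'}$ occurs in $\prod_ks_{\lambda^k\cup\mu^k}$.

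The usual statement has two factors and sums of partitions. Induction gives any number of factors, and conjugating all partitions turns sums into unions.

**(F3) Doubled Schubert problems** (Fehér & Matszangosz, 2022; Matszangosz, 2021, Proposition 7.1 of the arXiv version). Suppose $s_{(v^u)}$ occurs in $\prod_ks_{\lambda^k}$ with coefficient $c$. For generic complete flags $F^k$ in $\mathbb R^{2(u+v)}$, at least $c$ real subspaces $S$ of dimension $2u$ satisfy

$$\dim\big(S\cap F^k_{2p_i(\lambda^k)}\big)\ge2i\qquad\text{for all }i,k.\tag{5}$$

The conditions (5) are closed jointly in $S$ and the flags, and the Grassmannian is compact. So at least one solution exists for *every* tuple of flags.

### A.2 Proof of Proposition 3.3

Write $r=4n$, $m=4\ell$ and $b_k=4n_k$. Then $n_k\le n$ and $\sum_kn_k\le2n$. We apply the facts above with $u=2n$ and $v=2\ell$.

**Step 1: Assigning slots.** From the list $1,\dots,n,1,\dots,n$, cut consecutive blocks $A_1,\dots,A_K$ of lengths $n_1,\dots,n_K$. Make each remaining entry a singleton block, belonging to a dummy family with an arbitrary flag. No block repeats an entry, because $n_k\le n$. Hence each slot $e\in[n]$ lies in exactly two blocks.

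**Step 2: A solvable Schubert problem.** Given $a_1,\dots,a_n\in\{0,\dots,\ell\}$, define

$$\mu_e=(2\ell-a_e,\ a_e),\qquad\lambda^k=\bigcup_{e\in A_k}\mu_e .$$

For one slot $e$, give $\mu_e$ to the two families whose blocks contain $e$, and the empty partition to all others. By (F1), $s_{(2\ell,2\ell)}$ occurs in the resulting product $s_{\mu_e}^2$. Combining the $n$ slots by (F2) shows that $s_{(v^u)}$ occurs in $\prod_ks_{\lambda^k}$.

By (F3), some $r$-dimensional $S\subseteq V$ satisfies (5). Passing to a hyperplane lowers an intersection dimension by at most one, so also $\dim(S\cap F^k_{2p_i(\lambda^k)-1})\ge2i-1$. Let $P_k\subseteq[R/2]$ be the set of positions of $\lambda^k$. Lemma A.1 gives

$$g_k(S)\ge\sum_{p\in P_k}(\nu_{k,2p-1}+\nu_{k,2p}).\tag{6}$$

**Step 3: Making the positions uniform.** Draw a probability vector uniformly from the simplex on $\{0,\dots,\ell\}$, and then draw $a_1,\dots,a_n$ independently from it. By the Dirichlet integral, any $n_k$ of these variables form a uniformly random multiset of size $n_k$.

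Sort the values indexed by $A_k$ as $a_{(1)}\le\dots\le a_{(n_k)}$. The parts of $\lambda^k$, in decreasing order, are

$$2\ell-a_{(1)},\ \dots,\ 2\ell-a_{(n_k)},\ a_{(n_k)},\ \dots,\ a_{(1)},\ 0,\dots,0.$$

Therefore $P_k$ consists of three pieces:

- the set $\{a_{(i)}+i:i\in[n_k]\}$, which is a uniformly random $n_k$-subset of $[\ell+n_k]$ by the usual bijection between multisets and subsets;
- the image of that set under $p\mapsto2(\ell+n_k)+1-p$;
- all $p$ with $2(\ell+n_k)<p\le R/2$.

So every $p\in[R/2]$ belongs to $P_k$ with probability at least

$$\frac{n_k}{\ell+n_k}=\frac{b_k}{m+b_k}.$$

Choose one solution $S$ for each of the finitely many vectors $(a_e)$, and take expectations in (6). ∎

### A.3 Proof of Lemma 3.5

Since $d=R$, the shares are $\sum_jw_{k,j}=\gamma_k$. Below, $I$ ranges over the $r$-subsets of $\{0,\dots,R-1\}$. Define

$$e(I)=\sum_{j\in I}j-\binom r2\in[0,rm],\qquad w_k(I)=\sum_{j\in I}w_{k,j}.$$

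**Step 1: A formula for the explained variance.** Given a basis of an $r$-dimensional subspace $S$, form the $R\times r$ matrix of its coefficients in powers of $z-z_k$. Let $\Delta_{k,I}(S)$ be the minor on the rows $I$. In the orthonormal basis $(\phi_{k,j})_j$, row $j$ is multiplied by $\epsilon^j$. The Cauchy–Binet formula for the diagonal of the orthogonal projector onto $S$ gives

$$\pi_kg_k(S)=\frac{\sum_Iw_k(I)\,\epsilon^{2e(I)}\Delta_{k,I}(S)^2}{\sum_I\epsilon^{2e(I)}\Delta_{k,I}(S)^2}.\tag{7}$$

**Step 2: Bounding the weights.** Write $I=\{j_0<\dots<j_{r-1}\}$. Since $j_i\ge i$, we have $w_{k,j_i}\le w_{k,i}+\theta(j_i-i)$. Hence

$$w_k(I)\le\theta e(I)+\sum_{i=0}^{r-1}w_{k,i}.$$

Let $b_k\in\{0,\dots,r\}$ be the number of positive terms in the last sum. If $b_k\ge1$, the positive weights of family $k$ form an arithmetic progression with $m+b_k$ terms, difference $\theta$, and sum $\gamma_k$. Its lowest $b_k$ terms have mean $\gamma_k/(m+b_k)-\theta m/2$. Thus

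$$w_k(I)\le\theta e(I)+\frac{\gamma_kb_k}{m+b_k}-\frac{\theta mb_k}2,\tag{8}$$

and this also holds when $b_k=0$.

**Step 3: Counting zeros.** Take a sequence $\epsilon\to0$ along which $G(r)$ tends to its limit superior. Pass to a subsequence on which bases of optimal subspaces $S_\epsilon$ converge to a basis of some $r$-dimensional $S$. By multilinearity, for each $k$ the Wronskian of the limiting basis is

$$\mathrm{Wr}(z)=\sum_I\Delta_{k,I}(S)\prod_{\substack{j,j'\in I\\ j<j'}}(j'-j)\ (z-z_k)^{e(I)}.$$

It has degree at most $rm$, and it is nonzero because the basis polynomials are linearly independent. Its orders of vanishing $o_k$ at the points $z_k$ therefore satisfy $\sum_ko_k\le rm$.

The expansion also shows that some $I_k$ has $e(I_k)=o_k$ and $\Delta_{k,I_k}(S)\ne0$. In the weighted average (7) for $S_\epsilon$, a set $I$ with $e(I)>o_k$ has weight at most

$$\epsilon^{2(e(I)-o_k)}\,\frac{\Delta_{k,I}(S_\epsilon)^2}{\Delta_{k,I_k}(S_\epsilon)^2}\longrightarrow0 .$$

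Applying (8) to the other sets and summing over $k$ gives

$$\limsup_{\epsilon\to0}G(r)\le\theta rm+\sum_k\Big(\frac{\gamma_kb_k}{m+b_k}-\frac{\theta mb_k}2\Big).$$

Subtract this from $G(R)=\sum_k\gamma_k$ and divide by $m$. The result is the bracket in (4), evaluated at a point $b\in[0,r]^K$. ∎

### A.4 Proof of Theorem 3.2

**Part (a).** Under the divisibility condition, apply Proposition 3.3 to the optimal subspace $V$ and the given minimizer $b$. This yields $G(r)\ge\sum_k\gamma_kb_k/(m+b_k)$, which is the inequality $\bar\alpha(r,R)\le\Psi(\gamma)$.

In general, it suffices to prove that for every $b\in\mathcal B$,

$$G(r)\ge\sum_k\gamma_k\frac{b_k-7}{m+b_k}.\tag{9}$$

This is trivial if $r<4$. Otherwise set

$$r'=4\lfloor r/4\rfloor,\qquad R'=4\lceil R/4\rceil,\qquad b_k'=4\big\lfloor(b_k-3)_+/4\big\rfloor .$$

Then $m'=R'-r'\le m+6$ and $b_k-7\le b'_k\le r'$. If at least two of the $b'_k$ are positive, then $\sum_kb'_k\le2r-6\le2r'$. If not, then $\sum_kb_k'\le r'$. So $b'$ is feasible for $r'$.

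Enlarge $V$ to $V'=V\oplus\mathbb R^{R'-R}$, with the two summands orthogonal in every inner product. Proposition 3.3 gives a random $r'$-dimensional subspace $S'\subseteq V'$. Let $S$ be its projection onto $V$, so that $\dim S\le r$. A vector $\beta\in V$ is at least as close to $S$ as to $S'$ in each norm. Hence

$$\mathbb E\,g_k(S)\ge\frac{b_k'}{m'+b_k'}\,g_k(V)\ge\frac{b_k-7}{m+b_k}\,g_k(V).$$

The last inequality is trivial for $b_k<7$. For $b_k\ge7$, the first fraction is at least $(b_k-7)/(m+b_k-1)$. This proves (9).

**Part (b).** The right side of (4) is the Lagrange dual function of the convex program (3), with multiplier $\theta/2$. It is continuous on $\theta\ge0$, and Slater's condition holds. Its supremum over $\theta>0$ therefore equals $\Psi(\gamma)$. Choose $\theta$ to come within $\eta/2$ of the supremum, and then take $\epsilon$ small in Lemma 3.5. ∎

### A.5 Proof of Corollary 3.6

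The vector $b_k=2r/K$ lies in $\mathcal B$, and (9) gives the lower bound. For equal shares this vector minimizes (3) by convexity, so Theorem 3.2(b) gives the upper bound. It remains to prove $G(r)\ge\frac{2r}{2r+Km}G(R)$ in the three cases.

*Case 1.* Apply Proposition 3.3 with $b_k=2r/K$.

*Case 2.* Choose a basis of $V$ that is orthogonal for both inner products. The span $S$ of a uniformly random $r$-subset of it satisfies $\mathbb E\,g_k(S)=(r/R)g_k(V)$.

*Case 3.* Let $s=r/K$. We construct variables $a_1,\dots,a_K$, each uniform on $\{0,\dots,2s\}$, whose sum is always $r$. Draw $a$ uniformly from this set. Split the families into pairs, with one triple if $K$ is odd. Give each pair the values $(a,2s-a)$. Give the triple

$$(a,\ a+s,\ 2s-2a)\ \text{ if }a\le s,\qquad(a,\ a-s-1,\ 4s+1-2a)\ \text{ if }a>s.$$

Since $\sum_ka_k=R-1$, some hyperplane $S$ of $V$ contains every $F^k_{a_k}$. Its unit normal for $\langle\cdot,\cdot\rangle_k$ is orthogonal to $F^k_{a_k}$, so

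$$g_k(V)-g_k(S)\le\nu_{k,a_k+1}.$$

The right side has mean at most $g_k(V)/(2s+1)$. Hence $G(r)\ge\frac{2s}{2s+1}G(R)$, as required. ∎

### A.6 Proof of Corollary 3.7

By Theorem 3.2, the supremum lies between $m\Psi(\gamma)$ and $8m\Psi(\gamma)$. Let $n=\lceil1/\delta\rceil\le K$ and $H=\sum_{k\le n}k^{-a/2}$.

The Cauchy–Schwarz inequality and $nm\le2r$ give

$$m\Psi(\gamma)\ge\frac{mH^2}{nm+2r}\ge\frac{\delta H^2}4 .$$

Taking $b_k=rk^{-a/2}/H$ for $k\le n$ and $b_k=0$ otherwise gives

$$m\Psi(\gamma)\le\delta H^2+\sum_{k>n}k^{-a}=\delta H^2+O(\delta^{a-1}).$$

Finally, $H$ has order $1$, $\log(1/\delta)$ and $\delta^{a/2-1}$ in the three respective cases. ∎

## B Proof of Statements in Section 4

Let $\varphi(x)=x/(x+\kappa(1-x))$. This function is increasing and convex on $[0,1]$, with $\varphi(0)=0$.

Both constructions use the following families. For $O\in\mathbb R^{R\times t}$ with orthonormal columns, let

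$$C_O=OO^\top+\kappa(I-OO^\top),\qquad\Sigma_O=OO^\top/t.$$

Any collection of such families has shift at most $\kappa$, and each has $g_O(\mathbb R^R)=1$. If $U$ is a Euclidean orthonormal basis of $S$, then (1) gives

$$g_O(S)=\tfrac1t\,\mathrm{trace}\,\varphi(U^\top OO^\top U)=\tfrac1t\,\mathrm{trace}\,\varphi(O^\top UU^\top O).\tag{10}$$

The second equality holds because the two matrices have the same nonzero eigenvalues.

### B.1 Proof of Theorem 4.2

Let $S$ be a uniformly random $r$-dimensional subspace of $V$ with respect to $C$. Fix $k$. Choose $C$-orthonormal coordinates on $V$ in which $c_kC_k$ restricts to $\Lambda=\mathrm{diag}(\lambda_j)$, with $\lambda_j\in[1,\kappa]$. In these coordinates, $S$ is distributed as the range of a standard Gaussian $R\times r$ matrix $Z$ with rows $z_j^\top$.

Let $H$ be the orthogonal projector onto the range of $\Lambda^{1/2}Z$. Then $g_k(S)=\mathrm{trace}(HM)$ for a fixed $M\succeq0$ of trace $g_k(V)$. Flipping the sign of a row of $Z$ shows that $\mathbb EH$ is diagonal. By the Sherman–Morrison formula,

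$$\frac{H_{jj}}{1-H_{jj}}=\lambda_jz_j^\top\Big(\sum_{i\ne j}\lambda_iz_iz_i^\top\Big)^{-1}z_j\ \ge\ \frac1\kappa\,z_j^\top\Big(\sum_{i\ne j}z_iz_i^\top\Big)^{-1}z_j=\frac1\kappa\cdot\frac{X_j}{1-X_j}.$$

Here $X_j\sim\mathrm{Beta}(r/2,m/2)$ is the $j$-th diagonal entry of the projector onto the range of $Z$. Thus $H_{jj}\ge\varphi(X_j)$ and $\mathbb EH\succeq\rho_\kappa I$. It follows that $\mathbb E\,g_k(S)\ge\rho_\kappa g_k(V)$ for every $k$, so $G(r)\ge\rho_\kappa G(R)$. Jensen's inequality gives $\rho_\kappa\ge\varphi(r/R)=r/(r+\kappa m)$.

For sharpness, take $t=1$ in (10), so that $g_u(S)=\varphi(\|U^\top u\|^2)$ for a unit vector $u$. The average of this function over the sphere is $\rho_\kappa$ for every $S$. It is Lipschitz in $u$, uniformly in $S$. Partition the sphere into finitely many small cells of positive measure, and take one family per cell with prior equal to that measure. As the cells shrink, $G(r)\to\rho_\kappa$, while $G(R)=1$. ∎

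### B.2 Proof of Theorem 4.3

**Part (a).** Assume $G(R)>0$. Corollary 3.6 gives

$$1-\frac{G(r)}{G(R)}\le\frac{K(m+7)}{2r+Km}\le\frac{4Km}R .$$

Theorem 4.2 bounds the same quantity by $\kappa m/R$.

**Part (b).** Let $t=\lfloor m/2\rfloor\ge m/3$. Let $Z_1,\dots,Z_K$ be independent standard Gaussian $R\times t$ matrices, and let $O_k$ be an orthonormal basis of the range of $Z_k$. We use the families $(C_{O_k},\Sigma_{O_k})$. Set $N=4R$ and $D=mN$, and fix the absolute constant $\eta$ by $80\eta^{1/4}=e^{-6}$.

**Claim.** *With positive probability, both of the following hold.*

1. *$\|Z_k\|\le4\sqrt R$ for all $k$.*
2. *For every $E\in\mathbb R^{R\times m}$ with orthonormal columns, fewer than $N$ of the $Kt$ singular values of $E^\top Z_1,\dots,E^\top Z_K$ are at most $\eta\sqrt m$.*

*Proof of the claim.* By the standard Gaussian operator norm bound, the first statement fails with probability at most $Ke^{-2R}<1/2$.

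For the second, fix integers $n_k\in[0,t]$ with sum $N$. If there are none, the statement is vacuous. For $Y=(Y_k)_k$ with $Y_k\in\mathbb R^{t\times n_k}$, consider the bilinear map

$$B(E,Y)=(E^\top Z_kY_k)_{k\in[K]}\in\mathbb R^D .$$

Use the operator norm for $E$, the norm $\max_k\|Y_k\|$ for $Y$, and the Euclidean norm for $B$. The two input spaces have total dimension $Rm+tN\le3D/4$. Recall that any subset of a $p$-dimensional unit ball contains an $s$-net of itself with at most $(1+2/s)^p$ points.

For fixed $(E,Y)$ in the unit balls, $B(E,Y)$ is a centered Gaussian vector with covariance at most $I_D$. Its norm exceeds $5\sqrt D$ with probability at most $e^{-8D}$. By bilinearity, the supremum of $\|B\|$ over the unit balls is at most twice its maximum over a pair of $1/4$-nets. So this supremum is at most $10\sqrt D$, except with probability at most $9^{3D/4}e^{-8D}\le e^{-6D}$.

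If $E$ and all $Y_k$ have orthonormal columns, then $B(E,Y)$ is standard Gaussian, and

$$\Pr\big(\|B(E,Y)\|\le21\eta\sqrt D\big)\le(21\sqrt e\,\eta)^D .$$

Take $\eta$-nets of the set of such $E$ and the set of such $Y$. All pairs of net points satisfy $\|B\|>21\eta\sqrt D$, except with probability at most

$$(3/\eta)^{3D/4}(21\sqrt e\,\eta)^D\le(80\eta^{1/4})^D=e^{-6D}.$$

Moving to the nearest pair of net points changes $B$ by at most $20\eta\sqrt D$. Hence, except with probability $2e^{-6D}$,

$$\|B(E,Y)\|>\eta\sqrt D\quad\text{whenever $E$ and all $Y_k$ have orthonormal columns.}\tag{11}$$

There are at most $2^{N+K}\le2^D$ choices of $(n_k)$, because $K\le R$ and $m\ge2$. So (11) holds for all of them with probability greater than $1/2$. If $N$ singular values were at most $\eta\sqrt m$, their right singular vectors would give a $Y$ violating (11). This proves the claim.

Fix matrices satisfying the claim. Let $S$ be any $r$-dimensional subspace, and let $E$ be an orthonormal basis of $S^\perp$. Let $y_{k,1},\dots,y_{k,t}$ be the squared singular values of $E^\top O_k$. Since $E^\top Z_k=(E^\top O_k)(O_k^\top Z_k)$, all but at most $N$ of the $y_{k,l}$ are at least $\eta^2m/(16R)$. Using (10) and $\varphi(1-y)\le\min\{1,1/(\kappa y)\}$, we obtain

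$$\frac1K\sum_kg_k(S)=\frac1{Kt}\sum_{k,l}\varphi(1-y_{k,l})\le\frac{12R}{Km}+\frac{16R}{\eta^2\kappa m}.$$

This proves the theorem with $c=12+16/\eta^2$. ∎
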